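\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textbf{#1}}.}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Approximating the Drunk Cost of Visibility:\\ the Threshold Is $n^{1/3}$ for Any Fixed Number of Cops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{drunk} robber starts at a uniformly random node of a connected $n$-node graph and performs a random walk. The \emph{drunk cost of visibility} (COV) is the factor by which his optimal expected capture time grows when the cops cannot see him. Kehagias, Mitsche and Pra{\l}at introduced this quantity and estimated it by a heuristic. We determine, for any fixed number of cops, the exponent of the best approximation ratio achievable in polynomial time. The invisible capture time and the COV can be approximated within a factor $O(n^{1/3}\log^5 n)$, and for every $\varepsilon>0$ it is NP-hard to approximate either of them within $n^{1/3-\varepsilon}$, even for one cop. Our algorithm also produces a randomized search strategy with the same guarantee. Its ratio improves to $O(\sqrt d\log^5 n)$ on $d$-degenerate graphs, and hence to $O(\log^5 n)$ on planar graphs, such as those of floorplans.
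\end{abstract}

\section{Introduction}

A basic problem of \emph{pursuit / evasion} is to plan the route of a searcher who must find a randomly moving target without seeing it. It has long been studied in operations research \cite{Eagle,TW} and in mobile robotics \cite{HSDK}. In the language of \emph{cops-and-robber} (CR) games it is the search for a \emph{drunk invisible} robber \cite{KP,KMP13}.

Kehagias, Mitsche and Pra{\l}at \cite{KMP} measure the value of seeing such a robber by the \emph{drunk cost of visibility} $H_d=dct_i/dct$, the ratio of the optimal expected capture times in the invisible and visible games. For a fixed number of cops the denominator can be computed efficiently. For the numerator they propose a pruned tree search, which comes without a performance guarantee, and they use it to estimate $H_d$ on floorplans and mazes. This raises the question of what any efficient algorithm can guarantee.

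We answer this question for every fixed number of cops. A polynomial time algorithm approximates $dct_i$ and $H_d$ within $O(n^{1/3}\log^5n)$ and, unless $\mathrm{P}=\mathrm{NP}$, the exponent $1/3$ cannot be lowered. The polynomial loss is caused by dense subgraphs: on planar graphs the same algorithm has ratio $O(\log^5 n)$. It also has a polylogarithmic guarantee when the robber follows an arbitrary Markov chain started from a stationary distribution.

Trummel and Weisinger \cite{TW} proved that exact optimization of a searcher's path is NP-hard, already for an immobile target. Finding an immobile target in least expected time is the minimum latency problem, which has a constant factor approximation \cite{Blum}. For moving targets, Hollinger et al.\ \cite{HSDK} give guarantees for a discounted reward, by enumerating paths up to a finite horizon. The probability of capture before a deadline can be approximated by algorithms for submodular orienteering; see \cite{CP} and the recent papers \cite{RZ,DSO}. Such guarantees do not control the expected capture time, which depends on the probability of \emph{escape}. The hunter strategy of Adler et al.\ \cite{Adler} gives $dct_i=O(n\log n)$ on every graph. This yields the ratio $O(n\log n)$ in general and $O(\log n)$ for bounded degrees. We know of no better earlier ratio for general graphs, and of no earlier inapproximability result for the drunk robber.

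Several of our tools are borrowed. The algorithm uses the metric Ramsey decompositions of Mendel and Naor \cite{MN}, built by the deterministic method of Abraham et al.\ \cite{ACEFN}, and top-down rounding in the style of Garg, Konjevod and Ravi \cite{GKR}. Comparing a last exit decomposition with a second moment bound is the method of Benjamini, Pemantle and Peres \cite{BPP}. Randomizing the searcher's timing at a logarithmic loss comes from the hunter and rabbit game \cite{Adler,Kakeya}. The hardness proof starts from the set cover reduction of Lund and Yannakakis \cite{LY}.

Section \ref{sec2} contains notation, definitions and two known results. In Section \ref{sec3} we state the main theorems and derive their consequences for the COV. Section \ref{sec4} presents and analyzes the algorithm, and Section \ref{sec5} proves the matching hardness result. We close in Section \ref{sec6} with some open questions.

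\section{Preliminaries\label{sec2}}

\subsection{Notation}

\begin{enumerate}
\item $G=(V,E)$ is a connected simple graph with $n\ge2$ nodes. Distances and diameters of node sets are always measured in $G$.
\item For $B\subseteq V$, $e(B)$ is the number of edges inside $B$. The \emph{degeneracy} $d$ of $G$ is the largest minimum degree of a subgraph. We have $e(B)\le d|B|$, and $d\le5$ if $G$ is planar.
\item A set $S\subseteq V$ is \emph{$r$-connected} if any two of its nodes are joined by a sequence in $S$ whose consecutive terms are at distance at most $r$.
\item Functions on $V$ are column vectors and measures are row vectors. Inequalities between them are pointwise, and $\one_B$ is the indicator of $B$.
\item An algorithm \emph{approximates} a quantity $z$ \emph{within} $\alpha$ if it returns a number in $[z,\alpha z]$.
\end{enumerate}

\subsection{The Drunk Robber Games}

There are $K\le n$ cops, located at $X_t\in V^K$ at time $t$; we also treat $X_t$ as a set. In each turn every cop stays in place or crosses an edge, and then the robber moves. The robber's positions $Y_0,Y_1,\ldots$ form a Markov chain on $V$ with initial distribution $\mu$ and transition matrix $P(u,v)=\Pr(Y_{t+1}=v\mid Y_t=u)$. He is \emph{drunk} if $\mu$ is uniform and $P$ is the simple random walk on $G$. The \emph{capture time} is
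\[
T=\min\{t: Y_t\in X_t,\text{ or } t\ge1\text{ and }Y_{t-1}\in X_t\}.
\]
Our estimates remain valid if only the first kind of capture is counted. We let the chain run forever, regardless of capture.

Cops who cannot see the robber follow a \emph{schedule} $x_0x_1\ldots$ fixed in advance, and a \emph{mixed strategy} is a random schedule. Let $dct_i(G,K)$ be the infimum of $E(T)$ over schedules, for the drunk robber. Let $dct(G,K)$ be the corresponding infimum when the cops see him after choosing their starting nodes, and put
\[
H_d(G,K)=\frac{dct_i(G,K)}{dct(G,K)}.
\]
When discussing these quantities we assume $n\ge2K$, so both capture times are at least $1/2$. The parameters $dct_i(G)$ and $H_d(G)$ of \cite{KMP} are obtained by taking $K$ to be the \emph{cop number} $c(G)$, the least number of cops who can catch a visible adversarial robber.

\subsection{Two Known Results}

The first is a special case of Finner's inequality \cite{Finner}.

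\begin{theorem}\label{finner}
Let each of the events $E_1,\ldots,E_s$ be determined by some members of a finite family of independent random variables. If every variable is used by at most $f$ events, then $\Pr(\bigcap_iE_i)\le\prod_i\Pr(E_i)^{1/f}$.
\end{theorem}

The second is a standard form of the hardness of set cover \cite{LY,Feige}. We recall its derivation in order to make the constants explicit.

\begin{theorem}\label{cover}
For every positive integer $D$ there are $f\ge2$ and $\eta>0$ such that, given an $f$-uniform hypergraph $(\mathcal V,\mathcal E)$ and a positive integer $M\le|\mathcal E|$, it is NP-hard to distinguish the following cases.

\emph{Yes:} some set of at most $M$ vertices meets every hyperedge.

\emph{No:} every set of at most $DM$ vertices misses at least $\eta|\mathcal E|$ hyperedges.
\end{theorem}

\begin{proof}
A label cover instance is a regular bipartite graph with a map $\pi_{uv}:\Sigma\to\Sigma$ on each edge $uv$. Labels $a$ at $u$ and $b$ at $v$ satisfy this edge if $\pi_{uv}(a)=b$. By \cite{ALMSS,Raz}, for a suitable constant alphabet $\Sigma$ it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $1/(256D^2)$ of the edges can be satisfied. Let $M$ be the number of vertices. For each edge $uv$ and each $S\subseteq\Sigma$ form the hyperedge $\{(u,a):\pi_{uv}(a)\in S\}\cup\{(v,b):b\notin S\}$. A satisfying labeling meets all hyperedges.

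In the other case, view $DM$ pairs as lists of labels. At least half of the edges have both lists of size at most $8D$. Choosing labels at random from the lists shows that at least a quarter of the edges are satisfied by no listed pair. For such an edge, the hyperedge with $S$ equal to the list of $v$ is missed. So we can take $\eta=2^{-|\Sigma|}/4$. Finally, pad the hyperedges to a common size with private vertices; these are no more useful for covering than the original ones.
\end{proof}

\section{The Approximation Threshold\label{sec3}}

The algorithms in the next two theorems are deterministic. Each returns a description of a mixed strategy whose moves can be sampled efficiently.

\begin{theorem}\label{upper}
Fix $K\ge1$. Given a graph $G$ of degeneracy $d$, one can compute in polynomial time a number $U$ and a mixed strategy for $K$ cops such that, against the drunk invisible robber,
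\[
dct_i(G,K)\le E(T)\le U\le O\bigl(\min\{n^{1/3},\sqrt d\}\,\log^5n\bigr)\cdot dct_i(G,K).
\]
\end{theorem}

\begin{theorem}\label{stationary}
Suppose we are given $G$, any $K\le n$, starting positions $x_0\in V^K$, a rational transition matrix $P$ on $V$ and a rational distribution $\mu$ with $\mu P=\mu$. Let $\mathrm{OPT}$ be the infimum of $E(T)$ over schedules starting at $x_0$. One can compute in polynomial time a mixed strategy starting at $x_0$ with $E(T)=O(K\log^5n)\cdot(\mathrm{OPT}+1)$.
\end{theorem}

\begin{theorem}\label{lower}
Fix $K\ge1$ and $0<\varepsilon<1/6$. Among graphs with $c(G)\le2$, it is NP-hard to distinguish those with $dct_i(G,1)\le n^{1/3+\varepsilon}$ from those with $dct_i(G,K)\ge n^{2/3-\varepsilon}$.
\end{theorem}

\begin{corollary}
Each of the following can be approximated within $O(n^{1/3}\log^5n)$ in polynomial time and, for every $\varepsilon>0$, is NP-hard to approximate within $n^{1/3-\varepsilon}$:
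\begin{enumerate}
\item $dct_i(G,K)$ and $H_d(G,K)$, for any fixed $K\ge1$;
\item $dct_i(G)$ and $H_d(G)$ on graphs with $c(G)\le c$, for any fixed $c\ge2$.
\end{enumerate}
On planar graphs all these quantities can be approximated within $O(\log^5n)$ in polynomial time.
\end{corollary}

\begin{proof}
Additional cops never increase $dct_i$, so the claims for $dct_i(G,K)$ follow from Theorems \ref{upper} and \ref{lower}. The visible game is a Markov decision process with $O(n^{K+1})$ states, so for fixed $K$ linear programming computes $dct(G,K)$ exactly in polynomial time \cite{Puterman}. Hence $H_d$ and $dct_i$ are equally hard to approximate. A cop number bounded by a constant can be computed in polynomial time \cite{HM}. This, together with Theorem \ref{lower} for $K=2$, gives the second item. Planar graphs have $d\le5$ and $c(G)\le3$ \cite{AF}.
\end{proof}

\section{An Algorithm for COV Computation\label{sec4}}

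Fix the starting positions $x_0$, and let $\mathrm{OPT}$ be the optimal expected capture time from $x_0$. Until Section \ref{sec45}, $P$ and $\mu$ are arbitrary. Put $J=\lceil3\log_2n\rceil$. For each $h=0,\ldots,J$ we solve a linear program which describes what the cops can achieve in $2^h$ turns, and we convert its solution into a random tour. The final strategy mixes these tours.

\subsection{Cells}

The following lemma adapts the ball growing argument of \cite{ACEFN}.

\begin{lemma}\label{ramsey}
One can find in polynomial time an integer $\lambda=O(\log n)$ and sets $U_1,\ldots,U_N\subseteq V$ such that every node lies in at least $N/3$ of the sets and, for all $r\ge0$, every $r$-connected subset of any $U_i$ has diameter at most $\lambda r$.
\end{lemma}

\begin{proof}
Let $k=\lceil4\ln(2n)\rceil$ and $\lambda=8k$.
\step{(i) Finding one set} Let $w$ be positive integer weights on $V$. For a set $S$ of diameter at most $\Delta$, let $S(x,r)$ be the set of its nodes within distance $r$ of $x$, and let $w^*(S,\Delta)=\max_{x\in S}w(S(x,\Delta/4))$. We select recursively a subset of $S$ of weight at least $w(S)/w^*(S,\Delta)^{1/k}$.

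If $|S|\le1$, select $S$. Otherwise choose $x\in S$ maximizing $w(S(x,\Delta/8))$, and put $S_i=S(x,(k+i)\Delta/(8k))$ for $0\le i\le k$. Some $i<k$ satisfies $w(S_{i+1})/w(S_i)\le(w(S_k)/w(S_0))^{1/k}$. Recurse on $(S_i,\Delta/2)$ and on $(S-S_{i+1},\Delta)$. Since $w^*(S_i,\Delta/2)\le w(S_0)$, the first call selects weight at least
\[
\frac{w(S_i)}{w(S_0)^{1/k}}\ge\frac{w(S_{i+1})}{w(S_k)^{1/k}}\ge\frac{w(S_{i+1})}{w^*(S,\Delta)^{1/k}}.
\]
Adding the second call gives the required weight. Starting from $(V,n)$ there are $O(n\log n)$ calls. The two parts of a call are more than $\Delta/\lambda$ apart. So the call which first splits an $r$-connected set of selected nodes has $\Delta<\lambda r$, and this bounds the diameter of that set.

\step{(ii) Covering every node} Start with real weights $\omega\equiv1$ and repeat the following $N=\lceil13\log_2n\rceil$ times. Apply (i) to $w(v)=\lceil n\omega(v)/\omega(V)\rceil$, call the selected set $U_i$, and halve $\omega$ on $U_i$. Since $w(V)\le2n$ and $(2n)^{-1/k}\ge3/4$, we have $w(V-U_i)\le n/2$. Thus $U_i$ carries at least half of $\omega(V)$. A node selected $s$ times therefore satisfies $2^{-s}\le n(3/4)^N$, which gives $s\ge N/3$.
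\end{proof}

A \emph{cell of level $j$} is a maximal $(2^j-1)$-connected subset of some $U_i$. Cells arising from different pairs $(i,j)$ are regarded as different. A cell of level $j$ has diameter at most $\lambda2^j$. Cells of level $0$ are singletons, and a cell of level $j\ge1$ is partitioned into cells of level $j-1$ of the same $U_i$, its \emph{children}.

\subsection{A Linear Program}

Write $A_j=I+P+\cdots+P^{2^j-1}$. The program $\mathrm{LP}_h$ has a variable $z(C)\ge0$ for each cell of level at most $h$, and a variable $g(v)\in[0,1]$ for each node. For a cell $C$ and $v\in C$, let $f_C(v)$ be the value of $z$ on the singleton cell $\{v\}$ below $C$; outside $C$ let $f_C=0$. Let $f$ be the sum of $f_C$ over the cells of level $h$. We minimize $\mu(1-g)$ subject to the following constraints.
\begin{enumerate}
\item[(a)] The sum of $z$ over the cells of level $h$ is at most $1$, and $z$ vanishes on those at distance more than $2^h$ from $x_0$.
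\item[(b)] The sum of $z$ over the children of a cell $C$ is at most $z(C)$.
\item[(c)] $A_jf_C\le2z(C)$ for every cell $C$ of level $j\ge1$.
\item[(d)] $A_hg\le6K2^hA_{h+1}f$.
\end{enumerate}
Informally, $z(C)$ is the fraction of time spent in $C$ and $g(v)$ is the chance of catching a robber who starts at $v$. Constraint (c) limits the credit for catching the same robber repeatedly.

\begin{lemma}\label{lp}
For every schedule starting at $x_0$, the value of $\mathrm{LP}_h$ is at most $\Pr(T\ge2^h)$.
\end{lemma}

\begin{proof}
\step{(i) Last visits} Let $\Gamma=\{(t,v):0\le t<2^h,\ v\in x_t\cup x_{t+1}\}$. Let $g(y)$ be the probability that $(t,Y_t)$ visits $\Gamma$, given $Y_0=y$. Then $\mu(1-g)\le\Pr(T\ge2^h)$. For $(t,v)\in\Gamma$, let $a(t,v)$ be the probability that the chain started at $v$ at time $t$ makes no later visit to $\Gamma$. For every node $y$ and every integer $s$, possibly negative,
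\begin{equation}\label{last}
\sum_{(t,v)\in\Gamma,\ t\ge s}P^{t-s}(y,v)\,a(t,v)
\end{equation}
is the probability that the chain started at $y$ at time $s$ visits $\Gamma$. So it is at most $1$, and it equals $(P^{-s}g)(y)$ for $s\le0$. Put $m(v)=\sum_{t:(t,v)\in\Gamma}a(t,v)$. Summing (\ref{last}) over $-2^h<s\le0$ gives
\begin{equation}\label{sum1}
A_hg\le A_{h+1}m.
\end{equation}
If $I$ is an interval of $2^j$ times, summing (\ref{last}) over $I$ and the preceding $2^j$ times gives
\begin{equation}\label{sum2}
\sum_{(t,v)\in\Gamma,\ t\in I}A_j(y,v)\,a(t,v)\le2^{j+1}.
\end{equation}

\step{(ii) A feasible solution} The set $\Gamma$ is the union of $2K$ \emph{tracks}, namely $t\mapsto x_t^k$ and $t\mapsto x_{t+1}^k$ for each cop $k$. For a cell $C$ of level $j$, let $\nu(C)$ count the pairs consisting of a track and a dyadic interval of length $2^j$ in $[0,2^h)$ during which this track visits $C$. Define
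\[
z(C)=\frac{2^j\nu(C)}{2KN2^h}\quad(j\ge1),\qquad z(\{v\})=\frac{m(v)}{2KN2^h}\quad(j=0).
\]
During such an interval a track visits at most one level $j$ cell of each $U_i$. Also, each interval has two halves, and $m(v)\le\nu(\{v\})$. These facts give (a) and (b). At most $\nu(C)$ intervals contribute to $f_C$, so (\ref{sum2}) gives (c). Every node lies in at least $N/3$ of the $U_i$, so $f\ge m/(6K2^h)$, and (\ref{sum1}) gives (d).
\end{proof}

Take an optimal solution of each $\mathrm{LP}_h$ and define
\[
B_h=\{v:g(v)<1/2\},\qquad\beta_h=\mu(B_h),\qquad\Phi=1+\sum_{h=0}^J2^h\beta_h.
\]
By Lemma \ref{lp}, $\beta_h\le2\Pr(T\ge2^h)$ for every schedule from $x_0$. Hence
\begin{equation}\label{phi}
\Phi\le1+4\,\mathrm{OPT}.
\end{equation}

\subsection{Random Tours}

Let $L_h=2^{h+1}(J+2)(\lambda+1)$ and $W_h=\frac1{L_h}\sum_{r=L_h}^{2L_h-1}P^r$. An \emph{$h$-tour} is generated from the solution of $\mathrm{LP}_h$ as follows, with independent random choices.
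\begin{enumerate}
\item Label a complete binary tree of height $h$. The root receives the level $h$ cell $C$ with probability $z(C)$. Each child of a tree vertex labeled $C$ receives the child cell $C'$ with probability $z(C')/z(C)$. With the remaining probability a vertex is blank, and then so are its descendants. Every leaf is labeled $\{v\}$ with probability $f(v)$.
\item Assign times to the leaves from left to right. The first time is $(\lambda+1)2^h$ plus a uniform integer \emph{delay} in $[0,3L_h)$. If the lowest common ancestor of two consecutive leaves has height $j$, the \emph{gap} between their times is $\lambda2^j$ plus a uniform integer in $[0,2^j)$.
\item If the root is not blank, the cop nearest to its cell visits the node of each labeled leaf at the assigned time, and then returns to his starting node. The other cops wait. The tour lasts exactly $4L_h$ turns.
\end{enumerate}
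The tour is legal. Two labeled leaves with lowest common ancestor of height $j$ lie in a cell of diameter at most $\lambda2^j$, and their times differ by at least this much. Apart from the delay, the cop needs at most $(h+2)(\lambda+1)2^h\le L_h$ turns. We call a labeled leaf a \emph{hit} if the robber is at its node at its time.

\begin{lemma}\label{tour}
If the robber is at $y$ when an $h$-tour begins, a hit occurs with probability at least $(W_h\one_{V-B_h})(y)/(72K(2J+1))$.
\end{lemma}

\begin{proof}
Write $L=L_h$, and let $Z$ be the number of hits.
\step{(i) First moment} The time of a leaf takes each value in $[L,3L)$ with probability $1/(3L)$. Multiply (d) by $P^r$ and sum over $r=L,L+2^h,\ldots,2L-2^h$. On the right each power of $P$ then appears at most twice, with exponent in $[L,3L)$. Therefore
\[
E(Z)\ge\frac{2^h}{3L}\sum_{r=L}^{3L-1}(P^rf)(y)\ge\frac{(W_hg)(y)}{36K}\ge\frac{(W_h\one_{V-B_h})(y)}{72K}.
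\]
\step{(ii) Second moment} Let $s<s'$ be leaves whose lowest common ancestor has height $j$. Condition on the labels from the root to $s$, on the delay, on all gaps except that of this ancestor, and on the robber's path up to the time of $s$. Suppose that $s$ is a hit at $v$, and let $C$ be the ancestor's label. The label of $s'$ has distribution $f_C/z(C)$. Its time exceeds that of $s$ by a known number $r$ plus a uniform integer in $[0,2^j)$. By (c), $s'$ is a hit with conditional probability
\[
2^{-j}(P^rA_jf_C)(v)/z(C)\le2^{1-j}.
\]
For given $s$ and $j$ there are at most $2^{j-1}$ such leaves $s'$. Hence $E(Z^2)\le(1+2h)E(Z)$, and the lemma follows from $\Pr(Z>0)\ge E(Z)^2/E(Z^2)$.
\end{proof}

\subsection{The Search Strategy}

\begin{center}
\rule{\linewidth}{0.4pt}\\
\underline{\textbf{The Random Tours Algorithm}}
\end{center}
\noindent\textbf{Input}: $G$, $P$, $\mu$, $x_0$.
\begin{enumerate}
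\item Compute the cells, solve $\mathrm{LP}_0,\ldots,\mathrm{LP}_J$, and compute $\Phi$.
\item Let the cops play a sequence of independent \emph{epochs}. In each epoch:
\begin{itemize}
\item for each $h\le J$, with probability $1/(16(J+1)L_h)$, they perform an $h$-tour;
\item with probability $1/(8n)$, one cop uses $n$ turns to reach a uniformly random node and $n$ turns to return (it is a hit if the robber is at this node after the first $n$ turns);
\item with the remaining probability, they wait for one turn.
\end{itemize}
\end{enumerate}
\noindent\textbf{Output}: $\Phi$ and the strategy of step 2.

\noindent\rule{\linewidth}{0.4pt}
\medskip

The epochs which are not waits contribute exactly $1/2$ to the mean duration of an epoch. So this mean is at most $3/2$. Moreover, by a union bound over starting times, any given time is the start of an epoch with probability at least $1/2$.

An epoch \emph{fails} if it contains no hit. Let $\kappa(y)$ be the probability of a hit in an epoch which begins with the robber at $y$. By Lemma \ref{tour}, there is an explicit $\alpha=O(K\log^4n)$ such that, for all $h\le J$,
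\begin{equation}\label{kappa}
W_h\one_{V-B_h}\le\alpha2^h\kappa,\qquad L_h\le\alpha2^h,\qquad\kappa\ge\frac1{8n^2}.
\end{equation}
Put $\gamma=\lceil80\alpha\ln n\rceil=O(K\log^5n)$ and $t_h=\gamma2^h$. Let $S_t(y)$ be the probability that the first $t$ epochs fail, given $Y_0=y$. It is nonincreasing in $t$ and at most $\exp(-t/(8n^2))$. So Wald's identity gives
\begin{equation}\label{wald}
E(T)\le\frac32\sum_{t\ge0}\mu S_t=O(\gamma)\Bigl(1+\sum_{h=0}^J2^h\mu S_{2t_h}\Bigr).
\end{equation}

\subsection{The Approximation Ratio\label{sec45}}

Let $\pi$ be a measure with $\pi P=\pi$, $\pi\ge\mu$ and $\pi(V)\le n$. For Theorem \ref{stationary} we take $\pi=\mu$, and for the drunk robber $\pi(v)=\deg(v)/n$. Define
\[
\delta_h=\sum_{u,v\in B_h}\pi(u)P(u,v).
\]
The first bound in the next lemma expresses that a robber who survives for long must spend much of his time in $B_h$. The second shows that, if $j$ is much smaller than $h$, few such robbers can have started outside $B_j$. It is the source of the exponent $1/3$.

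\begin{lemma}\label{survive}
For $0\le j\le h\le J$,
\[
\pi S_{t_h}\le4\delta_h+n^{-9}\qquad\text{and}\qquad\mu S_{2t_h}\le\beta_j+O\bigl(2^{j-h}\delta_h+n^{-9}\bigr).
\]
\end{lemma}

\begin{proof}
Weight the robber's starting node by $\pi$; the word \emph{measure} refers to the resulting measure on plays, whose total mass is at most $n$. Let $\sigma_i$ be the starting time of epoch $i\ge0$, let $\widehat Y_i=Y_{\sigma_i}$, and let $\mathcal F_i$ be the history before epoch $i$. The durations of the epochs are independent of the robber, so given these durations each $\widehat Y_i$ is distributed according to $\pi$. Write $t=t_h$.

\step{(i) The first bound} Let $\psi(y)=\Pr(Y_0,Y_1\in B_h\mid Y_0=y)$, so that $\pi\psi=\delta_h$ and $(I+P)\one_{V-B_h}\ge1-\psi$. Let $W'$ be the average of $P^r$ over even $r\in[L_h,2L_h)$. Then $W_h\one_{V-B_h}\ge\frac12(1-W'\psi)$. So the set $F$ on which $W_h\one_{V-B_h}<1/4$ satisfies $\pi(F)\le2\delta_h$.

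The event that at least half of $\widehat Y_0,\ldots,\widehat Y_{t-1}$ lie in $F$ has measure at most $4\delta_h$. Outside $F$ we have $\kappa\ge1/(4\alpha2^h)$. Hence the first $\lceil t/2\rceil$ epochs which start outside $F$ all fail with probability at most $\exp(-t/(8\alpha2^h))\le n^{-10}$. This proves the first bound.

\step{(ii) Runs of failed epochs} Write $L=L_j$, and define
\[
\xi_i=\frac1L\bigl|\{s\in[\sigma_i+L,\sigma_i+2L):Y_s\notin B_j\}\bigr|\in[0,1].
\]
This variable is $\mathcal F_{i+2L}$-measurable, and $E(\xi_i\mid\mathcal F_i)\le\alpha2^j\kappa(\widehat Y_i)$ by (\ref{kappa}). Let $I\subseteq[0,t)$ be an interval of epochs and $I'$ its intersection with a residue class modulo $2L$. On $[0,1]$ we have $(1-x)e^x\le1$ and $e^x\le1+2x$. By successive conditioning, for any starting node each of the variables
\[
\one(\text{all epochs of $I$ fail})\exp\sum_{i\in I}\kappa(\widehat Y_i),\qquad\exp\sum_{i\in I'}\bigl(\xi_i-2E(\xi_i\mid\mathcal F_i)\bigr)
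\]
has expectation at most $1$. Apply Markov's inequality and a union bound over the polynomially many choices of $I$ and $I'$. Outside an event of measure $n^{-9}$, every interval $I\subseteq[0,t)$ of failed epochs then satisfies
\begin{equation}\label{run}
\sum_{i\in I}\xi_i\le(2\alpha2^j+2L)\cdot O(\log n)=O(t_j).
\end{equation}

\step{(iii) Shifting the starting time} Let $a=\sum_{y\notin B_j}\pi(y)S_{2t}(y)$, so that $\mu S_{2t}\le\beta_j+a$. Define
\[
\omega_i=\frac1L\bigl|\{i':L\le\sigma_i-\sigma_{i'}<2L\}\bigr|\in[0,1].
\]
Read backwards from $\sigma_i$, the durations of the epochs are again independent with their original distribution. So $E(\omega_i)\ge1/2$ for $i\ge2L$. We integrate
\[
R=\sum_{i=2L}^{t-1}\omega_i\,\one(\widehat Y_i\notin B_j)\,\one(\text{epochs }i,\ldots,2t-1\text{ fail})
\]
in two ways. By stationarity and the Markov property, each term has integral at least $a/2$. Since $t\ge4L$, the integral of $R$ is at least $ta/4$.

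On the other hand, $R\le t$ always, and $R=0$ unless epochs $t,\ldots,2t-1$ fail, an event of measure $\pi S_t$. The indices contributing to $R$ lie in an interval $I\subseteq[0,t)$ of failed epochs. Unless $i$ is among the first $2L$ members of $I$, every $i'$ counted in $\omega_i$ belongs to $I$. If also $\widehat Y_i\notin B_j$, then the time $\sigma_i$ is counted in $\xi_{i'}$. Thus $R\le2L+\sum_{i'\in I}\xi_{i'}$, and (\ref{run}) yields
\[
ta/4\le O(t_j)\,\pi S_t+tn^{-9}.
\]
Together with (i), this proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stationary}]
Here $\delta_h\le\beta_h$. The first bound of Lemma \ref{survive} and (\ref{wald}) give $E(T)=O(\gamma\Phi)$. Now apply (\ref{phi}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Run the algorithm for all $n^K$ starting positions and keep one with the least $\Phi$. By (\ref{phi}), $\Phi\le6\,dct_i(G,K)$. Let $\rho$ be the least power of two which is at least $\min\{n^{1/3},\sqrt d\}$.

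The terms with $2^h<\rho\Phi$ contribute at most $2\rho\Phi$ to the last sum in (\ref{wald}). For every other $h$ we have $|B_h|=n\beta_h\le n/\rho$. It follows that $e(B_h)\le\rho^2|B_h|$, because either $d\le\rho^2$, or $n\le\rho^3$ and then $|B_h|\le\rho^2$. Hence $\delta_h=2e(B_h)/n\le2\rho^2\beta_h$. Lemma \ref{survive} with $2^j=2^h/\rho$ gives
\[
2^h\mu S_{2t_h}\le\rho2^j\beta_j+O\bigl(\rho2^h\beta_h+2^hn^{-9}\bigr).
\]
Summing over $h$ we obtain $E(T)\le C\gamma\rho\Phi$ for an absolute constant $C$. We return $U=C\gamma\rho\Phi$.
\end{proof}

\section{The Hardness of COV Computation\label{sec5}}

We now prove Theorem \ref{lower}. The notation of this section is independent of Section \ref{sec4}.

In our graph the robber typically starts in a star, which he leaves after about $n^{1/3}$ turns. He then enters a system of ladders. If he climbs to the top, he reaches a clique in which he survives for about $n^{2/3}$ turns. To catch him reliably on a ladder, a cop must inspect its two rails in quick succession. We arrange the distances so that a small cover of a hypergraph allows this to be done for all ladders in a short time, while without such a cover many ladders are always neglected.

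\subsection{The Graph}

Given $K$ and $\varepsilon$, choose a large odd integer $u$, depending only on $\varepsilon$. Put $m=u^2$ and $D=10Km$, and take $f$ and $\eta$ from Theorem \ref{cover}. Finally choose an integer $k\ge u$, large in terms of all these constants.

Let $(\mathcal V,\mathcal E,M)$ be an instance as in Theorem \ref{cover}, and let $r=|\mathcal V|+|\mathcal E|$. Asymptotics refer to $r\to\infty$, and we assume $r$ is large. Let $q$ be the least power of two with $q\ge r^{f(f+8)}$. The letter $Q$ denotes a power of $q$ whose exponent depends only on $f$, and may change from one occurrence to the next. We take $k$ so large that every such $Q$ is at most $q^{k/u}$.

Identify $\mathcal V$ with a subset of the field with $q^2$ elements. A \emph{site} is a polynomial of degree less than $f(f+1)$ over this field, and $\mathcal X$ is the set of sites. The values of a uniformly random site at any $f(f+1)$ distinct points are independent and uniform. In particular, exactly $b=|\mathcal X|/q^{2f}$ sites agree with a given site on a given hyperedge. A \emph{ladder} is a triple $(e,x,x')$, where $e\in\mathcal E$ and the sites $x,x'$ agree on $e$. The number of ladders is $N=|\mathcal E||\mathcal X|b$. Define
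\begin{gather*}
L=\lceil k\ln q\rceil,\qquad\omega=ML,\qquad\sigma=|\mathcal E|bL,\qquad\ell=2(\sigma+\omega+1),\\
\tau=\omega N=\sigma M|\mathcal X|,\qquad\theta=\tau/q,\qquad\Lambda=2000k\tau/L,\qquad w=q^{2k},\qquad\Delta=2w\Lambda.
\end{gather*}
All of these are integers, and all except $w$ and $\Delta$ are at most $Q$. Since $\ell\le6\sigma$ and $f\ge2$,
\begin{equation}\label{ell}
\ell^2/\theta\le36rLq^{1-2f}\le q^{-2}.
\end{equation}
The graph $G$ has the following parts.
\begin{enumerate}
\item \emph{The tree.} Each site is a node, joined to a common root by a path of length $\sigma$. A ladder $(e,x,x')$ has two \emph{posts}, attached by paths of length $\omega$ to $x$ and to $x'$.
\item \emph{Rails.} Each post is adjacent to its own $L$ \emph{hubs}, of \emph{levels} $1,\ldots,L$. They form a \emph{rail}, located at the site of the post. Consecutive hubs of a rail have $2w$ common neighbors of degree two, called \emph{links}.
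\item \emph{Stars and cliques.} Each hub of level $1$ is adjacent to the centers of its own $w$ stars, each with $q^k$ leaves. Each hub of level $L$ is adjacent to all nodes of its own clique on $w$ nodes.
\item \emph{Channels.} These are paths of length $\ell$ with new interior nodes. The two hubs of a ladder at each level are joined by $\lceil\Delta\ell/\theta\rceil$ \emph{flip channels}. In addition, every two hubs of the same level are joined by $\lceil\Delta\ell/(2q\tau N)\rceil$ \emph{switch channels}.
\item \emph{Pendant nodes.} So far each hub has degree $o(\Delta)$. We attach pendant nodes to make its degree exactly $\Delta$.
\end{enumerate}
At most $Qw$ nodes lie outside the stars, and
\begin{equation}\label{size}
q^{3k}\le n\le Qq^{3k}.
\end{equation}
So $G$ can be built in polynomial time. Hubs on different rails are at distance at least $2\omega$, and hubs at different sites are at distance at least $2\sigma$.

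\begin{lemma}\label{copnumber}
$c(G)\le2$.
\end{lemma}

\begin{proof}
Map $G$ onto the tree as follows. Tree nodes are fixed. A rail, with its links, stars, clique and pendant nodes, goes to its post. The interior nodes of a channel go, in order, to the walk from one post through the root to the other. Adjacent nodes have equal or adjacent images. So one cop can catch the image of a visible robber in the tree and follow it from then on. He captures the robber if the latter uses a tree node or a hub, since a hub and all its neighbors map to its post. The robber is thus confined to a path, a star or a clique, where a second cop catches him.
\end{proof}

The \emph{core} consists of the hubs, links, channels and pendant nodes. An \emph{excursion} is the part of the drunk robber's walk between two consecutive visits to hubs. A walk which enters a channel crosses it with probability $1/\ell$, and such an excursion has mean duration $\ell$. The following therefore holds at every hub.
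\begin{itemize}
\item The excursion goes \emph{up} (to the next hub of the rail, or from level $L$ into the clique) with probability $1/(2\Lambda)$. It goes \emph{down} (to the previous hub, or from level $1$ into a star) with the same probability.
\item It is a \emph{flip}, that is, it crosses a flip channel, with probability $(1+o(1))/\theta$.
\item It is a \emph{switch}, that is, it crosses a switch channel, with probability $(1+o(1))/(q\tau)$. It then ends on a uniformly random other rail.
\item It enters a channel with probability at most $2\ell/\theta$, and the tree with probability $1/\Delta$.
\end{itemize}
None of these probabilities depends on the hub.

\subsection{The Yes Case}

\begin{lemma}\label{yes}
In the Yes case, $dct_i(G,1)\le Qq^k$.
\end{lemma}

\begin{proof}
\step{(i) The sweep} Take a cover of size at most $M$, and assign each hyperedge to one of its vertices in the cover. For a cover vertex $v$ and a field element $a$, the \emph{batch} $(v,a)$ is the following closed walk from the root. The cop visits every site $x$ with $x(v)=a$. At $x$ he goes to every rail whose hyperedge is assigned to $v$ and \emph{inspects} it: working from its post, he occupies each hub for two consecutive turns. An inspection takes $3L$ turns.

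Both rails of a ladder are inspected in the same batch, since its sites agree at the assigned vertex. All batches together take at most $2\sigma M|\mathcal X|+2N(2\omega+3L)\le12\tau$ turns. The $q^2$ batches of a vertex have equal length, so each takes at most $12\tau/q^2$ turns. A \emph{sweep} lasts $13\tau$ turns: the cop waits at the root for at least $\tau$ turns and then performs all batches. He repeats the sweep forever.

\step{(ii) Surviving one sweep} Suppose the robber is in the core when a sweep begins. We claim that he stays in the core, uncaptured, throughout the sweep with probability $O(1/q)$.

He reaches a hub during the initial wait, except with probability $\ell^2/\tau$. Condition on the walk up to this hub. Let $I$ be the period of the batch of its ladder, and let $I_1,I_2\subseteq I$ be the periods of the two inspections. We exclude four further events.
\begin{itemize}
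\item A switch begins during the sweep. This has probability $O(1/q)$.
\item A flip begins during $I$. This has probability $O(\tau/(q^2\theta))=O(1/q)$.
\item The robber is inside a channel at some time in $I_1\cup I_2$. Summing over the time of entry, the probability for one given time is at most $(2\ell/\theta)\cdot\ell$. By (\ref{ell}) the total is $O(L/q^2)=O(1/q)$.
\item The robber is on a link at some time in $I_1\cup I_2$. This has probability $O(L/\Lambda)=O(1/q)$.
\end{itemize}
If none of them occurs and he stays in the core, he belongs to the same rail of this ladder during both inspections. While that rail is inspected he alternates between one hub and its pendant nodes, so he is captured. This proves the claim.

\step{(iii) The number of hub visits} At each hub visit the robber leaves the core with probability at most $1/\Lambda$. So from any hub, at any time, he stays in the core for $26\tau$ turns with probability at least $(1-1/\Lambda)^{26\tau}\ge q^{-1/50}$. This period contains a whole sweep. By (ii) he is captured within it with probability at least $q^{-1/50}-O(1/q)\ge1/q$. Hence, from any node and time, the expected number of hub visits before capture is $O(\tau q)\le Q$.

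\step{(iv) Reaching a clique} Suppose the robber goes from a hub of level $1$ to level $L$, uncaptured and without leaving the core. Then he either survives $2k$ whole sweeps in the core, or goes up at least $L-1$ times within $39k\tau$ turns. The probability of this is at most
\[
O(1/q)^{2k}+\binom{39k\tau}{L-1}(2\Lambda)^{-(L-1)}\le q^{-k}+30^{-(L-1)}\le2q^{-k}.
\]
To be in a clique before capture, he must start outside the stars, or enter the tree from a hub, or make such a climb. By (iii) and a union bound over hub visits, this has probability at most $Qq^{-k}$.

\step{(v) The capture time} From any node outside the cliques, the mean time until the robber is next at a hub or in a clique is at most $Qq^k$. From any node at all, the mean time to the next hub visit is at most $Qw$. By (iii), the time until capture or the first visit to a clique has mean at most $Qq^k$. After such a visit, the remaining time has mean at most $Qw$. Thus $E(T)\le Qq^k+Qq^{-k}w\le Qq^k$.
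\end{proof}

\subsection{The No Case}

Assume the No case. Fix a schedule for $K$ cops and a time $t_0$. For $i\ge0$, a rail is \emph{threatened in slot $i$} if a cop occupies one of its hubs at some time in $[t_0+2i\theta,\ t_0+2(i+2)\theta]$. A ladder is threatened if one of its rails is. \emph{Block $j$} consists of the slots $jmq,\ldots,(j+1)mq$, so consecutive blocks share one slot. A ladder is \emph{safe} for a block if, within this block,
\begin{enumerate}
\item[(S1)] its two rails are never threatened in equal or consecutive slots;
\item[(S2)] it is threatened in at most $32Km/\eta$ slots;
\item[(S3)] it is not threatened in the first two slots or in the last slot.
\end{enumerate}

\begin{lemma}\label{safe}
For every block, at least $\eta N/4$ ladders are safe.
\end{lemma}

\begin{proof}
\step{(i) Conditions (S2) and (S3)} Hubs on different rails are at least $2\omega$ apart. So at most $K(1+2\theta/\omega)\le3KN/q$ rails are threatened in one slot, and the sum of these numbers over the block is at most $4KmN$. Hence (S2) fails for at most $\eta N/8$ ladders, and (S3) for $o(N)$ ladders.

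\step{(ii) Heavy hyperedges} For each slot $i$ of the block, let $U_i$ be the set of sites with a rail threatened in slot $i$ or $i+1$. Hubs at different sites are at least $2\sigma$ apart, so
\begin{equation}\label{sites}
|U_i|\le K(1+3\theta/\sigma)\le4KM|\mathcal X|/q.
\end{equation}
Call $e\in\mathcal E$ \emph{heavy} for $(x,i)$ if $U_i$ contains more than $b/r^2$ of the $b$ sites which agree with $x$ on $e$. For a uniformly random site $x$, this event depends only on the values of $x$ on $e$. By (\ref{sites}) it has probability at most $4Kr^3/q$.

Suppose that no vertex lies in all the heavy hyperedges for $(x,i)$. Take one of them and, for each of its vertices, a heavy hyperedge avoiding that vertex. This gives $f+1$ hyperedges, possibly repeated, with empty intersection. They involve at most $f(f+1)$ vertices, each at most $f$ times. By Theorem \ref{finner} and a union bound, the fraction of sites $x$ for which this happens for some $i$ is at most
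\[
(mq+1)\,r^{f+1}\,(4Kr^3/q)^{1+1/f}=O\bigl(r^{f+7}q^{-1/f}\bigr)=o(1).
\]

\step{(iii) Condition (S1)} By (\ref{sites}), $\sum_i|U_i|\le5KmM|\mathcal X|$. So at least half of the sites lie in at most $DM$ of the sets $U_i$. Let $x$ be such a site, and not one of the exceptions in (ii). For each $i$ with $x\in U_i$, choose a vertex common to all heavy hyperedges for $(x,i)$. At least $\eta|\mathcal E|$ hyperedges $e$ avoid the chosen vertices. Such an $e$ is not heavy for any $(x,i)$ with $x\in U_i$. So at most $DMb/r^2=o(b)$ of the ladders $(e,x,x')$ have both sites in a common $U_i$, and all the others satisfy (S1). Thus at least $(\eta/2-o(1))N$ ladders satisfy (S1). With (i), the lemma follows.
\end{proof}

\begin{lemma}\label{no}
In the No case, $dct_i(G,K)\ge q^{2k-14000k/u}$.
\end{lemma}

\begin{proof}
Fix a schedule. With probability at least $1/2$ the robber starts in a star and first reaches a hub at a time $t_0\le10q^k$. Condition on this event and on $t_0$. By symmetry his first rail is uniformly distributed.

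Number his excursions from $0$, and assign those numbered in $[i\theta,(i+1)\theta)$ to slot $i$. Let $R=\lceil4000k/u\rceil$. We follow the first $Rm\tau$ excursions, which lie in the first $R$ blocks. In (i) and (ii) we treat an excursion into the tree as if it returned to its own hub. This changes the walk only on an event which is excluded in (iii).

\step{(i) Climbing} Call up and down excursions \emph{vertical}. Their number is binomial, with mean $Rm\tau/\Lambda$, which is at least $2uL$ and is $O(L)$. So with probability $1-o(1)$ it lies between $uL$ and $\theta/2$. Their directions are independent fair signs. Since $u$ is odd, the standard entropy bound for binomial coefficients shows that the first $uL$ signs sum to $L$ with probability at least $\exp(-L/u)/(uL+1)$. Given this, by the ballot theorem, all their partial sums are positive with probability $1/u$. Let $E_1$ be the intersection of these events. Then $\Pr(E_1)\ge q^{-k/u-o(1)}$, and on $E_1$ the robber enters a clique before returning to a star.

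\step{(ii) Avoiding threatened rails} Let $E_2$ be the event that the following hold.
\begin{itemize}
\item The robber's first ladder is safe for block $0$.
\item In each slot shared by two of the $R$ blocks he switches exactly once, to a ladder which is safe for the later block. He makes no other switch.
\item Throughout each slot in which his ladder is threatened, he stays on its unthreatened rail.
\end{itemize}
Condition on the positions and directions of the vertical excursions, with $E_1$ holding. Each slot has between $\theta/2$ and $\theta$ other excursions, whose kinds are independent. By Lemma \ref{safe}, the first ladder is safe with probability at least $\eta/4$, and each prescribed switch has probability $\Omega(\theta/(q\tau))=\Omega(q^{-2})$. There is no other switch in a block with probability at least $\exp(-2m)$.

In a slot without a switch, the events ``no flip'' and ``exactly one flip'' each have probability at least $1/4$. By (S1), in a maximal run of threatened slots only one rail of a safe ladder is threatened. By (S3), the slot preceding this run has no switch. So it suffices to prescribe zero or one flip in that slot, and no flip during the run. By (S2), this constrains a bounded number of slots in each block. Hence $E_2$ has conditional probability at least $q^{-3R}$. Removing all conditioning,
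\begin{equation}\label{escape}
\Pr(\text{start in a star},\ t_0\le10q^k,\ E_1,\ E_2)\ge q^{-13000k/u}.
\end{equation}

\step{(iii) Exceptional events} Each of the following has probability at most $Qq^{-k}$.

First, one of the $Rm\tau$ excursions enters the tree. This has probability at most $Rm\tau/\Delta$.

Second, those of the excursions which enter channels last more than $\theta$ turns in total. The mean exit time from any node of a channel is at most $\ell^2/4$, so one such excursion exceeds $q\ell^2$ turns with probability at most $2^{-q}$. Truncate the durations at $q\ell^2$, counting other excursions as zero. By (\ref{ell}) we obtain independent variables bounded by $\theta/q$, whose sum has mean at most $2Rm\tau\ell^2/\theta=o(\theta)$. By the Chernoff bound the sum exceeds $\theta$ with probability at most $2^{-q}$.

Third, at some time $t\le11q^k$ the robber is at a node of $x_t\cup x_{t+1}$ which is a star node, a link, an interior node of a channel or a pendant node. Each such node $v$ has an orbit of size at least $w/Q$ under the automorphisms of $G$. As the robber starts uniformly, $\Pr(Y_t=v)\le Q/w$ for all $t$, and a union bound applies.

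\step{(iv) The capture time} Suppose that the event in (\ref{escape}) occurs and no exceptional event does. Until the robber enters a clique, every excursion which avoids the channels takes two turns. So his hub visits in slot $i$ take place in $[t_0+2i\theta,\ t_0+(2i+3)\theta]$. By $E_2$ and (S3), they are on rails which are not threatened in slot $i$. He is therefore captured neither at a hub nor elsewhere, and he enters a clique by time $11q^k$. As $u$ is large, we conclude that with probability at least $\frac12q^{-13000k/u}$ he is still free when he first steps from a hub into a clique.

Given this last event, his entry node is uniform in the clique, and all clique nodes have degree $w$. So in each turn he meets a cop or leaves the clique with probability at most $(2K+1)/w$. He survives $\Omega(w)$ further turns with probability at least $1/2$. Hence $E(T)=\Omega(wq^{-13000k/u})$, uniformly over schedules.
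\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By (\ref{size}), $q^{3k}\le n\le q^{3k+k/u}$. If $u$ is large enough in terms of $\varepsilon$, Lemma \ref{yes} gives $dct_i(G,1)\le n^{1/3+\varepsilon}$ in the Yes case, and Lemma \ref{no} gives $dct_i(G,K)\ge n^{2/3-\varepsilon}$ in the No case. Lemma \ref{copnumber} and Theorem \ref{cover} complete the proof.
\end{proof}

\section{Conclusion\label{sec6}}

For any fixed number of cops, and assuming $\mathrm P\neq\mathrm{NP}$, the best exponent for approximating the drunk invisible capture time and the drunk COV in polynomial time is $1/3$. The graphs of Section \ref{sec5} have degeneracy $w\le n^{2/3}$. So, under the same assumption, the exponent of $d$ in the ratio $O(\sqrt d\log^5n)$ cannot be lowered either.

Three questions remain. Our hardness result holds for one cop, but we have not proved it for graphs with $c(G)=1$. Theorem \ref{upper} enumerates the starting positions, and so does not cover an unbounded number of cops. Finally, we have not optimized the logarithmic factors, and we do not know whether a constant ratio is possible on planar graphs.

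\end{document}
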